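\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\stat}[2]{\par\smallskip\textbf{#1} {\itshape #2}\par\smallskip}
\newcommand{\claim}[1]{\par\smallskip{\itshape #1}\par\smallskip}
\newcommand{\pf}{\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}
\title[COMPOSITIONS OF BREGMAN FIRM OPERATORS]{VOLUME CONTRACTION AND
COMPOSITIONS OF BREGMAN FIRM OPERATORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman distance, $D_f$-antiresolvent, $D_f$-coercive operator,
$D_f$-firm operator, Legendre function, Monge-Amp\`ere measure, monotone
operator, proximal-projection method}

\begin{abstract}
The operators iterated by the proximal-projection method are $D_f$-firm, but
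they may increase Bregman distances. We determine what they cannot increase.
For every Legendre function $f$ on $\R^n$ they satisfy a firm nonexpansivity
inequality for volumes, in which sets are measured by the Monge-Amp\`ere
measure of $f$. Our main result is a converse. If $n\geq 2$, $f^*$ is finite
everywhere and $f$ is not quadratic, then the locally uniform limits of
compositions of $D_f$-firm operators are, in the coordinates $\nabla f$,
exactly the limits of orientation preserving smooth embeddings which do not
increase volume. In a reflexive space of infinite dimension, under the same
hypotheses on $f$, such compositions approximate every continuous mapping
uniformly on compact sets.
\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper $X$ is a real reflexive Banach space and
$f:X\to(-\infty,+\infty]$ is a Legendre function, as defined in \cite{BBC1}.
We write $g:=f^*$ and $U:=\mathrm{int}\,\dom f$. The gradient $\nabla f$ is a
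bijection of $U$ onto $\mathrm{int}\,\dom g$ with inverse $\nabla g$. It is
norm to weak continuous, and it is a homeomorphism when $\dim X<\infty$. The
Bregman distance of $f$ is
\[
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\]
An operator $T$ with domain and range in $U$ is \textit{$D_f$-firm}
\cite{BBC2}, or Bregman firmly nonexpansive, if for all $x,y\in\dom T$
\begin{equation}\label{firm}
\langle\nabla f(Tx)-\nabla f(Ty),Tx-Ty\rangle\leq
\langle\nabla f(x)-\nabla f(y),Tx-Ty\rangle .
\end{equation}
This means that the pairs $(Tx,\nabla f(x)-\nabla f(Tx))$ form a monotone
set. The basic examples are the resolvents $(\nabla f+B)^{-1}\circ\nabla f$
of monotone operators $B$ and, among them, the Bregman projections
$\mathrm{proj}^f_C$ onto closed convex sets which meet $U$. The operators
$A=\nabla f-\nabla f\circ T$, with $T$ as in (\ref{firm}), are the
\textit{$D_f$-coercive} operators of Butnariu and Kassay \cite{BK}, and $T$ is
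the \textit{antiresolvent} $A^f$ of $A$. Their proximal-projection method,
\begin{equation}\label{alg}
x^{k+1}=\mathrm{proj}^f_{C_{k+1}\cap\dom A}\,(A^fx^k),\quad k\in\mathbb{N},
\end{equation}
in which the sets $C_k\cap\dom A$ are nonempty, closed and convex, therefore
consists of composing $D_f$-firm operators.

We call $f$ \textit{quadratic} if its restriction to each finite dimensional
subspace is a polynomial of degree at most two. For such $f$, condition
(\ref{firm}) is ordinary firm nonexpansivity for an inner product, and it
implies that $D_f(Tx,Ty)\leq D_f(x,y)$. Example 4.1 of \cite{BK} shows that
this implication fails in general, and $D_f$-nonexpansivity enters
\cite[Theorem 4.1($b$)]{BK} as a separate hypothesis. Is there anything which
$D_f$-firm operators never expand? Properties of this kind are inherited by
compositions and, as a rule, by limits. Hence, the question can be put in the
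following form.

\stat{Problem 1.1:}{Describe the set $\cS_f$ of the continuous mappings
$U\to U$ which can be approximated, uniformly on each compact set, by finite
compositions of $D_f$-firm operators defined on the whole of $U$.}

\noindent If $f$ is quadratic, then all members of $\cS_f$ are nonexpansive.
We solve the problem under the following condition.

\stat{Assumption 1.1:}{$\dim X\geq2$, $\dom f^*=X^*$, and $f$ is not
quadratic.}

\noindent The equality $\dom f^*=X^*$ is implicit in the results of \cite{BK}
on the proximal point method and on variational inequalities. Assumption 1.1
covers the Boltzmann-Shannon entropy on $\R^n$, the function
$\Vert\cdot\Vert^r$ on $\ell^r$ or $L^r$ for $1<r<\infty$, $r\neq2$, and
arbitrarily small nonquadratic perturbations of the Euclidean energy. It does
not involve second derivatives of $f$.

Individual $D_f$-firm operators are well understood: see \cite{BWY} for their
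characterization as resolvents and \cite{BRS} for further descriptions. Their
compositions have been studied when the factors have a common fixed point
$z$, so that $D_f(z,\cdot)$ decreases along orbits \cite{BBC2}, \cite{MRS}.
Those results do not compare two arbitrary orbits, and we are not aware of an
earlier description of $\cS_f$ for any $f$ satisfying Assumption 1.1. Volume
in the coordinates $\nabla f$ is a familiar tool in game dynamics. It is
preserved by the replicator flow \cite{EA}, and particular discretizations of
that flow expand or contract it \cite{CP}.

We show that this volume is the answer. Let $X=\R^n$, let $|\cdot|$ denote
outer Lebesgue measure, and let $\mu_f(E):=|\nabla f(E)|$ be the (outer)
Monge-Amp\`ere measure of $E\subseteq U$. Theorem 2.1 states that, for every
Legendre function $f$ and every $D_f$-coercive operator $A$,
\begin{equation}\label{vol}
\mu_f(A^f(E))+|A(E)|\leq\mu_f(E),\quad\forall E\subseteq U.
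\end{equation}
This takes the place of the Hilbertian inequality
$\Vert A^fx-A^fy\Vert^2+\Vert Ax-Ay\Vert^2\leq\Vert x-y\Vert^2$. It is a
variant, for monotone operators and arbitrary sets, of the superadditivity of
Monge-Amp\`ere measures \cite{RT}.

Theorem 4.1, our main result, says that there is no further restriction apart
from topological ones. Let $\cV$ be the set of smooth injective mappings
$\Psi:\R^n\to\R^n$ with $0<\det D\Psi\leq1$, and let $\overline{\cV}$ be its
closure for locally uniform convergence. Under Assumption 1.1,
\begin{equation}\label{main}
\cS_f=\{\nabla f^*\circ\Psi\circ\nabla f:\ \Psi\in\overline{\cV}\}.
\end{equation}
Thus, up to a change of coordinates, $\cS_f$ does not depend on $f$. If
$n\neq4$, a homeomorphism of $U$ belongs to $\cS_f$ if and only if it
preserves orientation and does not increase $\mu_f$ (Corollary 4.1). Cyclic
iteration of finitely many $D_f$-firm operators can be chaotic (Corollary
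4.2). In infinite dimension even the volume restriction disappears: by Theorem
5.1, $\cS_f$ contains all continuous mappings $U\to U$. Our proofs give no
bound for the number of factors, and they leave Problem 1.1 open when
$\dom f^*\neq X^*$.

Section 2 proves (\ref{vol}). In Section 3 we study the cone of vector fields
tangent to $\cS_f$. Enlarging such a cone by conjugations and limits is a
standard technique of control theory \cite{JK}, \cite{HHL}. In contrast with
\cite{AC}, we are not allowed to multiply the available fields by arbitrary
functions, so the difficulty is to localize them. We do this by means of the
twist of a Hamiltonian flow associated with $f^*$. A theorem of J\"orgens shows
that the twist is absent only when $f$ is quadratic. Sections 4 and 5 solve
Problem 1.1 in finite and in infinite dimension, respectively.

\section{A Volume Inequality for $D_f$-Coercive Operators}

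In this section $X=\R^n$ and $f$ is an arbitrary Legendre function.
``Smooth'' means $C^\infty$. Standard facts on monotone operators can be found
in \cite[Chapter 12]{RW} and \cite{AA}. In particular, a monotone operator is
at most single valued outside a null set, and a smooth strongly monotone
mapping of $\R^n$ into itself is a diffeomorphism.

\subsection{Two lemmas on monotone operators}

We need a smoothing procedure which follows a prescribed field $\beta$ as
closely as possible at the points where the operator has several values.

\stat{Lemma 2.1.}{Let $B$ be maximal monotone and let $\beta:\R^n\to\R^n$ be
Lipschitz. There are smooth strongly monotone mappings $B_j:\R^n\to\R^n$ such
that, whenever $b\in Bu$:

$(a)$ $B_ju_j\to b$ for some sequence $u_j\to u$;

$(b)$ $\limsup_j\Vert B_ju-\beta(u)\Vert\leq\Vert b-\beta(u)\Vert$;

$(c)$ if $B^{-1}b=\{u\}$, then $B_j^{-1}b\to u$.}

\pf Put $\varepsilon=1/j$ and let $L$ be a Lipschitz constant of $\beta$. The
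Yosida approximation $Y=(B^{-1}+\varepsilon I)^{-1}$ is everywhere defined,
$Y(u+\varepsilon b)=b$, and
\begin{equation}\label{yos}
\langle Yx-Yy,x-y\rangle\geq\varepsilon\Vert Yx-Yy\Vert^2 .
\end{equation}
Let $M_jx=Y(x+\varepsilon\beta(x))$. For $d=M_jx-M_jy$ we get
\[
\langle d,x-y\rangle\geq\varepsilon\Vert d\Vert^2-\varepsilon L\Vert d\Vert\,
\Vert x-y\Vert\geq-\varepsilon L^2\Vert x-y\Vert^2 .
\]
Hence $M_j+\varepsilon(L^2+1)I$ is strongly monotone and Lipschitz. Let $B_j$
be a mollification of it with uniform error at most $\varepsilon$.

For $\varepsilon L<1$, the equation $u_j+\varepsilon\beta(u_j)=u+\varepsilon b$
has a unique solution. We have $u_j\to u$ and $M_ju_j=b$, which proves ($a$).
By (\ref{yos}), $\langle M_ju-b,\beta(u)-b\rangle\geq\Vert M_ju-b\Vert^2$.
Therefore $\Vert M_ju-\beta(u)\Vert\leq\Vert b-\beta(u)\Vert$, which proves
($b$).

Suppose that $x_j=B_j^{-1}b$ does not tend to $u$. Along a subsequence,
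suitable points of the segments $[u,x_j]$ converge to some $z\neq u$. Let
$c\in By$ and choose $y_j\to y$ with $B_jy_j\to c$. Then
$\langle b-B_jy_j,x_j-y_j\rangle\geq0$ and
$\lim_j\langle b-B_jy_j,u-y_j\rangle\geq0$. Taking convex combinations gives
$\langle b-c,z-y\rangle\geq0$. By maximality $z\in B^{-1}b$, and ($c$)
follows.\eop

If $H$ is a symmetric positive definite matrix and
$\langle Mx,x\rangle\geq0$ for all $x$, then
\begin{equation}\label{det}
\det M\geq0\quad\text{and}\quad\det(H+M)\geq\det H+\det M .
\end{equation}
Indeed, by congruence we may take $H=I$. Then $\det(I+M)$ is $1$ plus the sum
of the principal minors of $M$. These are nonnegative because no principal
submatrix of $M$ has a negative eigenvalue.

\stat{Lemma 2.2.}{If $B:\R^n\to\R^n$ is smooth and strongly monotone and
$N\subseteq U$ is open, then $|\nabla f(N)|+|B(N)|\leq|(\nabla f+B)(N)|$.}

\pf Let $K\subset N$ be compact and let $K'\subset N$ be a compact
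neighborhood of $K$. Mollifying $f$ and adding $\Vert x\Vert^2/i$, we obtain
smooth strongly convex functions $f_i$ on a convex neighborhood of $K'$ which
converge to $f$, together with their gradients, uniformly on $K'$. By
(\ref{det}) and the change of variables formula,
\[
|\nabla f_i(K')|+|B(K')|\leq|(\nabla f_i+B)(K')| .
\]
The upper limit of the right-hand side is at most the measure of the compact
set $(\nabla f+B)(K')$. For $x\in K$, the function
$f-\langle\nabla f(x),\cdot\rangle$ has a strict minimum at $x$, so
$\nabla f(x)\in\nabla f_i(K')$ for large $i$. Fatou's lemma gives
$|\nabla f(K)|\leq\liminf_i|\nabla f_i(K')|$. It remains to let $K$ increase
to $N$.\eop

\subsection{The inequality}

The next result requires no maximality, closedness or measurability.

\stat{Theorem 2.1.}{Every $D_f$-coercive operator $A$ satisfies
{\rm(\ref{vol})}. In particular, $\mu_f(T(E))\leq\mu_f(E)$ for every
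$D_f$-firm operator $T$ and every $E\subseteq U$.}

\pf The left-hand side of (\ref{vol}) is countably subadditive in $E$, and
outer measure can be computed with coverings by balls. So it is enough to
bound this side by $|Q|$ when $\nabla f(E)$ lies in a ball $Q$, with center
$c$ and radius $r$. Outer Lebesgue measure is continuous along increasing
sequences of sets. Hence we may also suppose that $E\subseteq\dom A$ and that
$A^f(E)$ lies in a compact subset of $U$.

Let $B$ be a maximal monotone operator whose graph contains all pairs
$(A^fx,Ax)$. Fix $\delta>0$ and a Lipschitz mapping $\beta$ with
$\Vert\beta+\nabla f-c\Vert\leq\delta$ on $A^f(E)$. Take $B_j$ from Lemma 2.1
and consider the open sets
\[
N_j=\{y\in U:\ \Vert\nabla f(y)+B_jy-c\Vert<r+3\delta\}.
\]
Let $x\in E$, $u=A^fx$ and $b=Ax$. Then $\nabla f(u)+b=\nabla f(x)\in Q$, so
$\Vert b-\beta(u)\Vert\leq r+\delta$. By Lemma 2.1($b$), $u\in N_j$ for large
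$j$. Unless $b$ is in the null set where $B^{-1}$ has several values, Lemma
2.1($c$) also gives $B_j^{-1}b\in N_j$ for large $j$. Fatou's lemma and Lemma
2.2 now yield
\[
\mu_f(A^f(E))+|A(E)|\leq\liminf_{j\to\infty}
\big(|\nabla f(N_j)|+|B_j(N_j)|\big)\leq(1+3\delta/r)^n|Q| .
\]
Let $\delta\to0$.\eop

Applying the theorem to the two factors in (\ref{alg}) gives an estimate which
holds whether or not $A$ has zeros.

\stat{Corollary 2.1.}{If $E_k$ is the set of the $k$-th iterates of
{\rm(\ref{alg})} issued from a set $E_0\subseteq\dom A$, then
$\mu_f(E_m)+\sum_{k<m}|A(E_k)|\leq\mu_f(E_0)$ for all $m$.}

\section{Resolvents, Admissible Fields and Twisting Flows}

In this section and the next, $X=\R^n$ and Assumption 1.1 holds. Thus $g$ is a
finite, strictly convex, nonquadratic function of class $C^1$. Convergence of
mappings and of vector fields is understood to be locally uniform. For
$\Phi:U\to U$ we write $\hat\Phi=\nabla f\circ\Phi\circ\nabla g$, and we put
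$\cS=\{\hat\Phi:\Phi\in\cS_f\}$. Our aim here is to show that $\cS$ contains
all diffeomorphisms with Jacobian one.

\subsection{Resolvents in dual coordinates}

Let $B$ be maximal monotone with $\dom B\cap U\neq\varnothing$. Then
$\nabla f+B$ is maximal monotone. It is coercive, because $f$ grows
superlinearly, and so it is surjective. Hence, for each $q\in\R^n$, there is a
point $p=:R_B(q)$ such that
\begin{equation}\label{res}
q-p\in B(\nabla g(p)),
\end{equation}
and $p$ is unique by the strict monotonicity of $\nabla g$. The mappings $R_B$
are exactly the mappings $\hat T$ with $T:U\to U$ a $D_f$-firm operator. To
recover $B$ from $T$, extend the monotone set described after (\ref{firm}) to
a maximal one.

\stat{Lemma 3.1.}{Each $R_B$ is continuous and belongs to $\overline{\cV}$.
Consequently, $\cS$ is a closed semigroup contained in $\overline{\cV}$.}

\pf Take $B_j$ from Lemma 2.1 with $\beta=0$, and take smooth strongly convex
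functions $g_j\to g$. The mapping
$I+B_j\circ\nabla g_j=((\nabla g_j)^{-1}+B_j)\circ\nabla g_j$ is a
diffeomorphism, with Jacobian at least one by (\ref{det}). Its inverse $R_j$
belongs to $\cV$.

Let $q_j\to q$, $p=R_B(q)$ and $p_j=R_j(q_j)$. By Lemma 2.1($a$) there are
$u_j\to\nabla g(p)$ such that $r_j:=q_j-B_ju_j\to p$. Monotonicity of $B_j$
gives $\langle\nabla g_j(p_j)-u_j,r_j-p_j\rangle\geq0$. Hence the convex
functions $k_j=g_j-\langle u_j,\cdot\rangle$ satisfy $k_j(p_j)\leq k_j(r_j)$.
Their limit has a strict minimum at $p$. So, on any fixed sphere centered at
$p$, we have $k_j>k_j(r_j)$ for large $j$, and convexity forces $p_j\to p$.
Since $q_j\to q$ was arbitrary, $R_B$ is continuous and $R_j\to R_B$. The last
assertion holds because $\cV$ is a semigroup and composition is continuous for
locally uniform convergence.\eop

\subsection{Admissible fields}

We now pass to the infinitesimal level.\smallskip

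\textbf{Definition 3.1.} A continuous field $v:\R^n\to\R^n$ is
\textit{admissible} if, for every compact set $K$,
\begin{equation}\label{adm}
\lim_{\varepsilon\to0^+}\ \varepsilon^{-1}\inf_{S\in\cS}\ \sup_{p\in K}
\Vert S(p)-p-\varepsilon v(p)\Vert=0 .
\end{equation}
We denote by $\cL$ the set of admissible fields, and we put
$\cE=\cL\cap(-\cL)$.

\stat{Lemma 3.2.}{The following statements hold:

$(a)$ $\cL$ is a closed convex cone, so that $\cE$ is a closed linear space;

$(b)$ $-B\circ\nabla g\in\cL$ for every continuous monotone $B:\R^n\to\R^n$;

$(c)$ if $v\in\cL$ and $\psi$ is a smooth diffeomorphism with
$\psi,\psi^{-1}\in\cS$, then $\psi_*v:=(D\psi\,v)\circ\psi^{-1}\in\cL$;

$(d)$ if $(\phi_t)_{0\leq t\leq1}$ is a smooth family of diffeomorphisms with
$\phi_0=I$ and $\partial_t\phi_t=v_t\circ\phi_t$, where all $v_t\in\cL$, then
$\phi_1\in\cS$.}

\pf The expression under the limit in (\ref{adm}) is $1$-Lipschitz in $v$ for
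the uniform norm on $K$. So $\cL$ is closed, and the limit is uniform on
compact subsets of $\cL$. Clearly $\cL$ is a cone. Composing approximants for
$v$ on $K$ with approximants for $w$ on a compact neighborhood of $K$ gives
approximants for $v+w$. This proves ($a$).

For ($b$), let $q\in K$ and let $\varepsilon$ be small. By Brouwer's theorem,
the equation $p=q-\varepsilon B(\nabla g(p))$ has a solution with
$\Vert p-q\Vert\leq1$, and this solution is $R_{\varepsilon B}(q)$. Hence
$R_{\varepsilon B}=I-\varepsilon B\circ\nabla g+o(\varepsilon)$ uniformly on
$K$. For ($c$), take approximants $S$ for $v$ on $\psi^{-1}(K)$ and apply
Taylor's formula to $\psi\circ S\circ\psi^{-1}$.

For ($d$), let $K'$ be a closed ball containing all points at distance at most
one from $\bigcup_t\phi_t(K)$. For $\varepsilon=1/m$ and $0\leq k<m$, choose
$S_k\in\cS$ with
$\Vert S_k-I-\varepsilon v_{k\varepsilon}\Vert\leq\eta_m\varepsilon$ on $K'$,
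where $\eta_m\to0$. The errors
$e_k=\sup_K\Vert S_{k-1}\circ\dots\circ S_0-\phi_{k\varepsilon}\Vert$ satisfy
$e_0=0$ and, as long as $e_k\leq1$,
\[
e_{k+1}\leq(1+C\varepsilon)e_k+\eta_m\varepsilon+C\varepsilon^2 ,
\]
with $C$ independent of $m$. Thus $e_m\leq e^C(\eta_m+C/m)$ for large $m$.\eop

Two consequences will be used. First, every Lipschitz mapping is a difference
of two continuous monotone mappings, and $\nabla g$ is a homeomorphism onto
$U$. By ($b$),
\begin{equation}\label{dense}
\cL-\cL\ \text{ is dense in the space of all continuous fields.}
\end{equation}
Second, taking $B$ constant in (\ref{res}) shows that $\cS$ contains the
translations. By ($c$), $\cE$ is translation invariant. Let $\Omega$ be a
skew-symmetric matrix and $\xi\in\R^n$. Both mappings
$x\mapsto\pm(\Omega x+\xi)$ are monotone, so $\Omega\nabla g+\xi\in\cE$. Fix a
nonnegative mollifier $\rho$ with compact support for which $G:=g*\rho$ is not
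quadratic. This is possible since $g$ is the limit of its mollifications.
Averaging translates, we obtain
\begin{equation}\label{ham}
\Omega\nabla G+\xi\in\cE .
\end{equation}
The Hessian of $G$ is positive definite. Indeed, for $e\neq0$, the nonnegative
measure $\partial_e^2g$ cannot vanish on a nonempty open set, because $g$ is
strictly convex.

\subsection{Twisting flows}

The next lemma is the place where quadratic functions are singled out. It is
related to the characterizations of paraboloids by volumes of sections in
\cite{KK}. We use J\"orgens' theorem \cite{Jor}: a smooth convex function on
$\R^2$ whose Hessian determinant is a positive constant is quadratic.

\stat{Lemma 3.3.}{Let $h:\R^2\to\R$ be smooth with positive definite Hessian.
Suppose that for each $z$ there is $\kappa(z)$ such that
$\{D_h(\cdot,z)\leq c\}$ has area $\kappa(z)c$ for all $c>0$. Then $h$ is
quadratic.}

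\pf The convex set $\{D_h(\cdot,z)\leq c\}$ contains a disc with center $z$
whose radius $r(c)$ tends to infinity with $c$. If the set contains $p$, then
it contains a triangle of area $r(c)\Vert p-z\Vert$, so that
$\Vert p-z\Vert\leq\kappa(z)c/r(c)$. Hence $D_h(\cdot,z)$ grows superlinearly.
Any two of these functions differ by an affine function, so their ratio tends
to one at infinity. Letting $c\to\infty$ shows that $\kappa$ is constant.
Letting $c\to0$ shows that $\kappa(z)=2\pi(\det\nabla^2h(z))^{-1/2}$. Now
J\"orgens' theorem applies.\eop

If the period of a flow varies from orbit to orbit, then transport by the flow
stretches vectors along the orbits, in opposite senses for positive and for
negative times. This converts the one-sided information (\ref{dense}) into
information about $\cE$.

\stat{Lemma 3.4.}{Let $\Pi$ be a two dimensional subspace such that $G$ is not
quadratic on some translate of $\Pi$. Let $\Omega$ be the orthogonal
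projection onto $\Pi$ followed by a rotation of $\Pi$ through a right angle.
Then $\Omega\nabla F\in\cE$ for every smooth $F:\R^n\to\R$.}

\pf By Lemma 3.3 there is a point $z$ such that, for $h:=D_G(\cdot,z)$, the
area of $\{h\leq c\}\cap(z+\Pi)$ is not proportional to $c$. Put
$Y=\Omega\nabla h$. Its flow $\phi_t$ preserves the planes $p+\Pi$ and the
compact sets $\{h\leq c\}$, so it is defined for all real $t$. By (\ref{ham})
and Lemma 3.2($d$), $\phi_t\in\cS$ for all real $t$. In each plane $p+\Pi$ the
field $Y$ has exactly one zero, and the other orbits are the closed level
curves of $h$. For $Y(p)\neq0$, let $\tau(p)$ be the least period of the orbit
of $p$.

\claim{Claim 1: The function $\tau$ extends to a smooth, positive, nonconstant
function on $\R^n$.}

It is smooth where $Y\neq0$, by the implicit function theorem. By the coarea
formula, $\tau(p)$ is the derivative at $c=h(p)$ of the area of
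$\{h\leq c\}\cap(p+\Pi)$. Hence $\tau$ is not constant. Near a zero of $Y$, the
Morse lemma with parameters provides coordinates
$(y,w)\in\mathbb{C}\times\R^{n-2}$ in which the planes are the sets
$w=\mathrm{const}$ and $h=m(w)+\Vert y\Vert^2$. Let $J(y,w)\,dy$ be the area
element of the planes. Differentiating the area in polar coordinates gives
\[
\tau(y,w)=\frac12\int_0^{2\pi}J(e^{i\theta}y,w)\,d\theta ,
\]
which is smooth and positive at $y=0$ too. This proves Claim 1.

The mapping $\psi(\theta,p)=\phi_{\theta\tau(p)}(p)$ is therefore smooth and
$1$-periodic in $\theta$. For a continuous function $k$, let
$\overline k(p)=\int_0^1k(\psi(\theta,p))\,d\theta$ be its mean over the orbit
of $p$.

\claim{Claim 2: If $v$ is any continuous field and
$k_v=\langle\nabla\log\tau,v\rangle$, then $\overline{k_v}\,Y\in\cE$.}

The field $\overline{k_v}\,Y$ depends linearly and continuously on $v$. By
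(\ref{dense}) we may suppose that $v\in\cL$. Differentiating the identity
$\phi_t(p)=\psi(t/\tau(p),p)$, we find
\[
D\phi_t(p)v(p)=(D_p\psi)(t/\tau(p),p)\,v(p)-t\,k_v(p)\,Y(\phi_t(p)).
\]
By periodicity, the first term on the right is bounded for $t\in\R$ and
$p\in\{h\leq c\}$. So, uniformly on $\{h\leq c\}$,
\[
(\phi_t)_*v=-t\,(k_v\circ\phi_{-t})\,Y+O(1),\quad t\in\R .
\]
The integrals $\int_0^t(k_v\circ\phi_{s}-\overline{k_v})\,ds$ are bounded there
as well. Integration by parts now gives, for both choices of sign,
\[
\lim_{N\to\infty}\frac2{N^2}\int_0^N(\phi_{\pm t})_*v\,dt
=\mp\,\overline{k_v}\,Y .
\]
By Lemma 3.2($a$),($c$), both limits belong to $\cL$. This proves Claim 2.

Choose a smooth function $\chi\geq0$ with compact support which is positive at
a point where $\nabla\tau\neq0$ and $Y\neq0$. Apply Claim 2 to
$v=\chi\nabla\tau$, for which $k_v\geq0$. The function $a=\overline{k_v}$ is
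smooth, has compact support and is constant on orbits, and $0\neq aY\in\cE$.
The field $aY$ is tangent to the planes $p+\Pi$ and has zero divergence.
Integrating it in these planes gives $aY=\Omega\nabla F_0$, where $F_0\neq0$
is smooth and has compact support.

The translates of $F_0$ span a dense subspace of $C^\infty(\R^n)$. Indeed, if a
distribution $\nu$ with compact support annihilates them, then the product of
the entire functions $\hat\nu(-\zeta)$ and $\hat F_0(\zeta)$ (Fourier
transforms) vanishes, and so $\nu=0$. Since $\cE$ is closed and translation
invariant, the lemma follows.\eop

\stat{Proposition 3.1.}{Every smooth diffeomorphism $\Theta$ of $\R^n$ with
$\det D\Theta=1$ belongs to $\cS$.}

\pf At some point the third differential of $G$ is a nonzero cubic form.
Choose a basis $a_1,\dots,a_n$ of vectors at which this form does not vanish.
Lemma 3.4 applies to each plane $\mathrm{span}\{a_i,a_j\}$, $i<j$, and the
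corresponding matrices $\Omega_{ij}$ form a basis of the skew-symmetric
matrices. By Poincar\'e's lemma, a smooth field $v$ with zero divergence is the
row by row divergence of a smooth skew-symmetric matrix field
$\sum F_{ij}\Omega_{ij}$. Thus $v=\sum\Omega_{ij}\nabla F_{ij}\in\cE$.

By Lemma 3.2($d$) and Liouville's formula, $\cS$ contains the endpoint of every
smooth family of diffeomorphisms with Jacobian one which starts at $I$. After
a translation we may suppose that $\Theta(0)=0$. The matrix
$\Theta_0=D\Theta(0)$ is such an endpoint, since $SL(n,\R)$ is connected. So is
$\Theta\circ\Theta_0^{-1}$, by means of the family
$\Theta_t\circ\Theta_0^{-1}$, where $\Theta_t(p)=\Theta(tp)/t$ for $t>0$. Hence
$\Theta\in\cS$.\eop

\section{Compositions of $D_f$-Firm Operators in Spaces of Finite Dimension}

In this section we prove (\ref{main}). Once Proposition 3.1 is available, a
single additional resolvent supplies all the contraction which is needed.

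\subsection{The approximation theorem}

We use Palais' theorem \cite{Pal}: an orientation preserving smooth embedding
of a closed $n$-ball in $\R^n$ extends to a diffeomorphism of $\R^n$ which is
the identity outside a compact set.

\stat{Theorem 4.1.}{Suppose that $X=\R^n$ and that Assumption 1.1 holds. A
mapping $\Phi:U\to U$ belongs to $\cS_f$ if and only if
$\nabla f\circ\Phi\circ\nabla f^*\in\overline{\cV}$.}

\pf By Lemma 3.1, it remains to show that $\cV\subseteq\cS$. Write
$p=(t,w)\in\R\times\R^{n-1}$. By Proposition 3.1 and closedness, $\cS$ contains
the shear $(t,w)\mapsto(t+s(w),w)$ for every continuous $s$.

\claim{Claim 1: For each $a\in\R$ and each continuous $\lambda\geq0$ on
$\R^{n-1}$, the semigroup $\cS$ contains the mapping
$Z_{a,\lambda}(t,w)=(t-\min\{(t-a)_+,\lambda(w)\},w)$.}

Put $c=\partial_1g(0)$. The function $g-\langle\nabla g(0),\cdot\rangle$ is
strictly convex and has compact sublevel sets. Hence, for each $w$, the
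strictly increasing function $\partial_1g(\cdot,w)$ takes the value $c$ at
exactly one point $s(w)$, and $s$ is continuous. Let $B$ be the subdifferential
of $x\mapsto(x_1-c)_+$. Solving (\ref{res}), we get
\[
R_B(t,w)=(t-\min\{(t-s(w))_+,1\},w).
\]
Conjugation by a shear gives $Z_{0,1}\in\cS$. If $\lambda$ is smooth and
$\inf\lambda>0$, then
\[
\Theta(t,w)=\Big(\frac t{\lambda(w)},\
\int_0^{w_1}\lambda(r,w_2,\dots,w_{n-1})\,dr,\ w_2,\dots,w_{n-1}\Big)
\]
is a diffeomorphism of $\R^n$ with Jacobian one. Thus
$Z_{0,\lambda}=\Theta^{-1}\circ Z_{0,1}\circ\Theta\in\cS$. Claim 1 follows by
translating and passing to limits.

\claim{Claim 2: If $\sigma(t,w)$ is continuous, and is nondecreasing and
$1$-Lipschitz in $t$, then the mapping $\Sigma(t,w)=(\sigma(t,w),w)$ belongs to
$\cS$.}

Let $t_i=t_0+i\delta$, $0\leq i\leq m$, and put
$\lambda_i(w)=\delta-\sigma(t_{i+1},w)+\sigma(t_i,w)\in[0,\delta]$. The mapping
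$Z_{t_0,\lambda_0}\circ\dots\circ Z_{t_{m-1},\lambda_{m-1}}$ leaves $w$
unchanged, is nondecreasing in $t$, and sends $t_k$ to
\[
t_k-\sum_{i<k}\lambda_i(w)=\sigma(t_k,w)+t_0-\sigma(t_0,w).
\]
Followed by a shear, it agrees with $\Sigma$ on all hyperplanes $t=t_k$. Hence
it then differs from $\Sigma$ by at most $\delta$ for $t_0\leq t\leq t_m$. This
proves Claim 2.

\claim{Claim 3: Let $K$ be a closed ball centered at the origin and let $\Psi$
be a smooth embedding of $K$ with $0<\det D\Psi\leq1$. Then $\Psi$ agrees on
$K$ with a member of $\cS$.}

Extend $\Psi$ by Palais' theorem. Its Jacobian $J$ is then bounded below by a
positive constant. So $\Sigma_1(t,w)=(\int_0^tJ(r,w)\,dr,w)$ is a
diffeomorphism of $\R^n$ with the same Jacobian $J$, and
$\Psi\circ\Sigma_1^{-1}\in\cS$ by Proposition 3.1. On $K$, the mapping
$\Sigma_1$ agrees with the mapping $\Sigma$ of Claim 2 for
$\sigma(t,w)=\int_0^t\min\{J(r,w),1\}\,dr$. Thus
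$\Psi=(\Psi\circ\Sigma_1^{-1})\circ\Sigma$ on $K$. This proves Claim 3 and,
since $\cS$ is closed, the theorem.\eop

\subsection{Consequences of Theorem 4.1}

For homeomorphisms the answer can be stated without reference to smooth
mappings. We use two known results. First, if $n\neq4$, every orientation
preserving homeomorphism of $\R^n$ is a locally uniform limit of
diffeomorphisms. This is due to Munkres \cite{Mun} for $n\leq3$, and it follows
from the work of Connell \cite{Con}, Bing and Kirby \cite{Kir} for $n\geq5$;
see also \cite{Mul}. Second, two smooth positive densities on an open cube
whose difference has compact support and zero integral are related by a
compactly supported diffeomorphism of the cube \cite{Mos}. The correction of
Jacobians below is analogous to that of Oh and Sikorav for volume preserving
homeomorphisms (see \cite{Mul}).

\stat{Corollary 4.1.}{Suppose that $n\neq4$. A homeomorphism $\Phi$ of $U$ onto
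itself belongs to $\cS_f$ if and only if it preserves orientation and
$\mu_f(\Phi(E))\leq\mu_f(E)$ for all $E\subseteq U$.}

\pf Put $\Psi=\hat\Phi$. Suppose that $\Psi=\lim\Psi_j$ with $\Psi_j\in\cV$.
Let $Q$ be an open ball and $p\in Q$. The degree $\deg(\Psi,Q,\Psi(p))$ is
$\pm1$. For large $j$ it equals $\deg(\Psi_j,Q,\Psi(p))$, which is $0$ or $1$.
Hence $\Psi$ preserves orientation and $\Psi(p)\in\Psi_j(Q)$ for large $j$.
Fatou's lemma gives $|\Psi(Q)|\leq|Q|$, and this inequality passes from balls
to all sets.

Conversely, suppose that $\Phi$ has the two properties. Take diffeomorphisms
$\Psi_j\to\Psi$ with Jacobians $J_j>0$. If $\chi\geq0$ is continuous and has
compact support, then
\begin{equation}\label{weak}
\limsup_{j\to\infty}\int\chi J_j
=\limsup_{j\to\infty}\int_0^\infty|\Psi_j(\{\chi\geq s\})|\,ds
\leq\int_0^\infty|\Psi(\{\chi\geq s\})|\,ds\leq\int\chi .
\end{equation}
Fix a closed ball $K$ centered at the origin and $\delta>0$. Take a smooth
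partition of unity $(\chi_k)_{k\in\mathbb{Z}^n}$ with $\chi_k$ compactly
supported in the cube $\delta k+(-\delta,\delta)^n$. Put
$c_k=\int\chi_kJ_j/\int\chi_k$. The classes of $k$ modulo $2$ divide the cubes
into $2^n$ families, each consisting of disjoint cubes. In the sum
$J_j=\sum\chi_kJ_j$, replace $\chi_kJ_j$ by $c_k\chi_k$, one family at a time.
Each step keeps the density positive and preserves its mass in each cube of
the family, so it is realized by a diffeomorphism which moves points only
within these cubes. We obtain a diffeomorphism $\theta$ with
\[
\Vert\theta-I\Vert\leq2^{n+1}\sqrt n\,\delta\quad\text{and}\quad
\det D(\Psi_j\circ\theta)=\sum c_k\chi_k .
\]
By (\ref{weak}), this Jacobian is at most $(1+\delta)^n$ on $K$ for large $j$.
By Claim 3 above, $(1+\delta)^{-1}\Psi_j\circ\theta$ agrees on $K$ with a
member of $\cS$. It is as close to $\Psi$ on $K$ as we wish if $\delta$ is
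small and $j$ is large.\eop

For any splitting $\R^n=\R^m\times\R^{n-m}$ and any continuous $F$, we have
\begin{equation}\label{graph}
\big[(a,b)\mapsto(a,F(a))\big]\in\overline{\cV},
\end{equation}
and likewise with the two factors interchanged. Indeed, this mapping is a
limit of mappings $(a,b)\mapsto(a,F_j(a)+b/j)$ with $F_j$ smooth.

For quadratic $f$, a composition of $D_f$-firm operators is averaged, and all
its bounded orbits converge. The next result shows that this fails for every
$f$ satisfying Assumption 1.1. The proof is the usual horseshoe argument (cf.
\cite{KY}).

\stat{Corollary 4.2.}{There are a finite composition $S$ of $D_f$-firm
operators $U\to U$ and disjoint compact sets $K_0,K_1\subset U$ with the
following property. For each sequence $(i_k)\in\{0,1\}^{\mathbb{N}}$, some
$x\in U$ satisfies $S^kx\in K_{i_k}$ for all $k$.}

\pf The mapping $(t,w)\mapsto(2-4|t|,0)$ is the composition of three mappings
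as in (\ref{graph}), namely
$(t,w)\mapsto(t,te_1)\mapsto(2-4|t|,te_1)\mapsto(2-4|t|,0)$. By Theorem 4.1 we
can choose $S$ so that $\hat S$ is within $1/4$ of it on $Q=[-1,1]^n$. Let
$Q_i=\{(t,w)\in Q:(-1)^it\geq1/8\}$ and $K_i=\nabla g(Q_i)$. Call a path in $Q$
joining the faces $t=\pm1$ a crossing. For each $i$, a crossing has a subpath
in $Q_i$ from $|t|=1$ to $|t|=1/8$. Its image under $\hat S$ runs from $t<-1$
to $t>1$ within $\Vert w\Vert\leq1/4$, and so contains a crossing. By
induction every finite itinerary occurs, and by compactness so does every
infinite one.\eop

\section{Compositions of $D_f$-Firm Operators in Spaces of Infinite Dimension}

In this section $X$ is a reflexive space of infinite dimension. We reduce
Problem 1.1 to Theorem 4.1 in a subspace large enough for the volume condition
to become vacuous.

\subsection{Restriction to a subspace}

Let $L$ be a finite dimensional subspace which meets $U$, and put $f_L=f|_L$.
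The sum rule gives $\partial f_L(x)=\partial f(x)|_L$. Hence $f_L$ is a
Legendre function on $L$ and $\mathrm{int}\,\dom f_L=L\cap U$. Since
$f_L^*(\xi|_L)\leq f^*(\xi)$, the function $f_L^*$ is finite everywhere if
$f^*$ is. In that case the mappings
\[
\pi_L(x)=\nabla f(x)|_L\in L^*,\qquad
P_L=\nabla f_L^*\circ\pi_L:U\to L\cap U
\]
are continuous, $\pi_L\circ P_L=\pi_L$, and $P_L$ is the identity on $L\cap U$.

\stat{Lemma 5.1.}{If $S$ is a finite composition of $D_{f_L}$-firm operators
defined on $L\cap U$, then $S\circ P_L$ is a finite composition of $D_f$-firm
operators defined on $U$.}

\pf Let $T$ be one of the factors. In (\ref{firm}) written for $T\circ P_L$,
all functionals are evaluated at a vector of $L$. Since
$\pi_L\circ P_L=\pi_L$, that inequality is the $D_{f_L}$-firmness of $T$ at
$P_Lx$ and $P_Ly$. The composition of the operators $T\circ P_L$ is
$S\circ P_L$.\eop

\subsection{The density theorem}

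\stat{Theorem 5.1.}{Suppose that $\dim X=\infty$ and that Assumption 1.1 holds.
Let $K\subset U$ be compact, let $\Phi:K\to U$ be continuous and let
$\varepsilon>0$. Then some finite composition $S$ of $D_f$-firm operators
$U\to U$ satisfies $\Vert Sx-\Phi x\Vert\leq2\varepsilon$ for all $x\in K$.}

\pf The set
$\Delta=\{(x,y)\in K\times K:\Vert\Phi x-\Phi y\Vert\geq\varepsilon\}$ is
compact, and $\nabla f$ is injective. Hence there are a finite dimensional
subspace $N$ meeting $U$ and $\eta>0$ such that
$\Vert\pi_Nx-\pi_Ny\Vert\geq\eta$ on $\Delta$. Cover $\pi_N(K)$ by finitely
many open balls of radius $\eta$ with centers $\pi_Nx_i$, $x_i\in K$, and take
a subordinate partition of unity $(\chi_i)$ on $\pi_N(K)$. The mapping
\[
\Phi_1(x)=\sum_i\chi_i(\pi_Nx)\,\Phi(x_i)
\]
has values in $U$ and is within $\varepsilon$ of $\Phi$ on $K$.

Choose a subspace $M$ of finite dimension $m$ which contains $N$ and all
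$\Phi(x_i)$ and on which $f$ is not quadratic. On $K$, $\pi_M\Phi_1(x)$ is a
continuous function of $\pi_Mx$. By Tietze's theorem, there is a continuous
$F:M^*\to M^*$ such that $\Phi_1=\nabla f_M^*\circ F\circ\pi_M$ on $K$.

Take a subspace $L\supset M$ of dimension $2m$. Identify $L^*$ with
$M^*\times\R^m$ so that the first component is restriction to $M$. Then
$\pi_L(\nabla f_M^*(a))=(a,\gamma(a))$ with $\gamma$ continuous. By
(\ref{graph}), the composition
\[
\Psi:\ (a,b)\mapsto(a,a)\mapsto(F(a),a)\mapsto(F(a),\gamma(F(a)))
\]
belongs to $\overline{\cV}$. On $K$ we have
$\Psi\circ\pi_L=\pi_L\circ\Phi_1$, that is,
\[
\Phi_1=(\nabla f_L^*\circ\Psi\circ\nabla f_L)\circ P_L .
\]
The function $f_L$ satisfies Assumption 1.1. By Theorem 4.1, the mapping in
parentheses is within $\varepsilon$ of a finite composition of
$D_{f_L}$-firm operators on the compact set $P_L(K)$. Lemma 5.1 completes the
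proof.\eop

In a smooth and strictly convex reflexive space, $\frac12\Vert\cdot\Vert^2$ is
a Legendre function \cite{BBC1} with finite conjugate. It is quadratic only
when the norm is Hilbertian. This gives the following alternative.

\stat{Corollary 5.1.}{Let $X$ be a smooth and strictly convex reflexive space
of infinite dimension, with duality mapping $J$. Either $X$ is a Hilbert space,
or every continuous mapping $X\to X$ can be approximated, uniformly on each
compact set, by finite compositions of everywhere defined resolvents
$(J+B)^{-1}\circ J$ of monotone operators $B$.}

\begin{thebibliography}{99}
\bibitem{AC} Agrachev, A.A. and Caponigro, M.: Controllability on the group of
diffeomorphisms, \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}
\textbf{26} (2009), 2503--2509.

\bibitem{AA} Alberti, G. and Ambrosio, L.: A geometrical approach to monotone
functions in $\R^n$, \textit{Math. Z.} \textbf{230} (1999), 259--316.

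\bibitem{BBC1} Bauschke, H.H., Borwein, J.M. and Combettes, P.L.: Essential
smoothness, essential strict convexity, and Legendre functions in Banach
spaces, \textit{Commun. Contemp. Math.} \textbf{3} (2001), 615--647.

\bibitem{BBC2} Bauschke, H.H., Borwein, J.M. and Combettes, P.L.: Bregman
monotone optimization algorithms, \textit{SIAM J. Control Optim.} \textbf{42}
(2003), 596--636.

\bibitem{BWY} Bauschke, H.H., Wang, X. and Yao, L.: General resolvents for
monotone operators: characterization and extension, arXiv:0810.3905.

\bibitem{BRS} Borwein, J.M., Reich, S. and Sabach, S.: A characterization of
Bregman firmly nonexpansive operators using a new monotonicity concept,
\textit{J. Nonlinear Convex Anal.} \textbf{12} (2011), 161--184.

\bibitem{BK} Butnariu, D. and Kassay, G.: A proximal-projection method for
finding zeros of set-valued operators, \textit{SIAM J. Control Optim.}
\textbf{47} (2008), 2096--2136. (Numbering as in the 2007 arXiv version.)

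\bibitem{CP} Cheung, Y.K. and Piliouras, G.: Chaos, extremism and optimism:
volume analysis of learning in games, arXiv:2005.13996.

\bibitem{Con} Connell, E.H.: Approximating stable homeomorphisms by piecewise
linear ones, \textit{Ann. of Math.} \textbf{78} (1963), 326--338.

\bibitem{EA} Eshel, I. and Akin, E.: Coevolutionary instability of mixed Nash
solutions, \textit{J. Math. Biol.} \textbf{18} (1983), 123--133.

\bibitem{HHL} Hilgert, J., Hofmann, K.H. and Lawson, J.D.: Lie Groups, Convex
Cones, and Semigroups, \textit{Oxford University Press}, Oxford, 1989.

\bibitem{Jor} J\"orgens, K.: \"Uber die L\"osungen der Differentialgleichung
$rt-s^2=1$, \textit{Math. Ann.} \textbf{127} (1954), 130--134.

\bibitem{JK} Jurdjevic, V. and Kupka, I.: Control systems subordinated to a
group action: accessibility, \textit{J. Differential Equations} \textbf{39}
(1981), 186--211.

\bibitem{KY} Kennedy, J. and Yorke, J.A.: Topological horseshoes,
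\textit{Trans. Amer. Math. Soc.} \textbf{353} (2001), 2513--2530.

\bibitem{KK} Kim, D.-S. and Kim, Y.H.: Some characterizations of spheres and
elliptic paraboloids, \textit{Linear Algebra Appl.} \textbf{437} (2012),
113--120.

\bibitem{Kir} Kirby, R.C.: Stable homeomorphisms and the annulus conjecture,
\textit{Ann. of Math.} \textbf{89} (1969), 575--582.

\bibitem{MRS} Mart\'{\i}n-M\'arquez, V., Reich, S. and Sabach, S.: Bregman
strongly nonexpansive operators in reflexive Banach spaces, \textit{J. Math.
Anal. Appl.} \textbf{400} (2013), 597--614.

\bibitem{Mos} Moser, J.: On the volume elements on a manifold, \textit{Trans.
Amer. Math. Soc.} \textbf{120} (1965), 286--294.

\bibitem{Mul} M\"uller, S.: Uniform approximation of homeomorphisms by
diffeomorphisms, arXiv:0901.1002.

\bibitem{Mun} Munkres, J.: Obstructions to the smoothing of
piecewise-differentiable homeomorphisms, \textit{Ann. of Math.} \textbf{72}
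(1960), 521--554.

\bibitem{Pal} Palais, R.S.: Extending diffeomorphisms, \textit{Proc. Amer.
Math. Soc.} \textbf{11} (1960), 274--277.

\bibitem{RT} Rauch, J. and Taylor, B.A.: The Dirichlet problem for the
multidimensional Monge-Amp\`ere equation, \textit{Rocky Mountain J. Math.}
\textbf{7} (1977), 345--364.

\bibitem{RW} Rockafellar, R.T. and Wets, R.J.-B.: Variational Analysis,
\textit{Springer Verlag}, Berlin, 1998.
\end{thebibliography}
\end{document}
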